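\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\om}{\overline{m}}
\newcommand{\op}{\overline{p}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Periodic Defense and Stealthy Attacks with Limited Resources:
Best Responses by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zheng and Shroff studied a budgeted game on several nodes in which
the attacker sees every defense move and the defender receives no feedback.
Their main result is that, for i.i.d.\ attacking times not known in advance,
every i.i.d.\ attack has a periodic best response and every periodic defense
has an i.i.d.\ best response, among all strategies. We prove each half in one
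averaging step, without auxiliary lemmas and for arbitrary distributions.
For their simplified game, with deterministic attacking times and positive
parameters, we also give short proofs of the characterization and existence
of Nash equilibria. For its sequential version, with ties broken in the
defender's favor, we give a new algorithm whose approximation ratio does not
depend on the number of nodes.
\end{abstract}

\section{Introduction}

An intruder who has stolen a key can use it for a long time without being
noticed. The owner of the system must therefore decide when to replace keys
without knowing which ones are compromised, and can afford only so many
replacements. Zhang, Zheng and Shroff~\cite{ZZS} model this situation as a
timing game on $N$ nodes with a budget for each player. What they call their
main result \cite[Theorems IV.1 and IV.2]{ZZS} is that two simple kinds of
strategies answer each other optimally:
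\begin{itemize}
\item a \emph{periodic defense}, which resets each node at equal intervals;
\item an \emph{i.i.d.\ attack}, which after each reset waits for an
independent time drawn from a law that depends only on the node.
\end{itemize}

The proof in~\cite{ZZS} rests on four lemmas. For the defender, it removes
randomization and then applies a Hessian computation and the KKT conditions.
For the attacker, it removes adaptivity, divides the budget among the
intervals, shifts probability mass in two cases, and finally solves a
knapsack problem. The first argument is written for continuous distributions
and the second for discrete waiting times, with the other cases left to the
reader.

In this paper, we compare an arbitrary strategy directly with its own
average. The defender replaces its intervals by their mean. The attacker
computes the expected fraction $p_i$ of the defense intervals of node $i$
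that remains after its attacks begin. It then attacks immediately with
probability $p_i$, and otherwise not at all. Neither replacement lowers the
payoff or uses more budget, and this is the entire proof.

Our contributions are as follows; see Table~\ref{tbl:results}. Only the first
is needed for the main result.
\begin{itemize}
\item We prove both best-response theorems at full strength. Of the attacking
times we require only that they have one law per node and that each be
independent of the waiting time preceding it. No citation is used in these
two proofs.
\item For the simplified game, in which attacking times are deterministic and
all parameters are positive, we describe every Nash equilibrium by one
formula. The six types of~\cite{ZZS} follow from it, and existence follows
from the intermediate value theorem.
\item For the sequential version of that game, with ties broken for the
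defender, we obtain the ratio $1+(\kappa+5)\delta$. Here $\delta\in(0,1]$ is
a step size, and $\kappa$ is the ratio of the largest to the smallest attack
cost per unit of attacking time. This guarantee is for a different algorithm
from the one in~\cite{ZZS}, which we do not reanalyze.
\end{itemize}

\begin{table}[!t]
\centering
\caption{Results and Methods}
\label{tbl:results}
\begin{tabular}{|p{0.19\linewidth}|p{0.35\linewidth}|p{0.28\linewidth}|}
\hline
Result & Method in~\cite{ZZS} & Method here\\ \hline
Defender's best response & Two lemmas, Hessian, KKT
 & Average the intervals\\ \hline
Attacker's best response & Two lemmas, budget splitting, mass shifting,
 knapsack & Average the remaining fractions\\ \hline
Nash equilibria & Three lemmas, case analysis & Two prices, one path\\ \hline
Sequential game & Four node classes, two guessed nodes, three auxiliary
 programs & One curve per node, one recursion\\ \hline
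\end{tabular}
\end{table}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:model}
states the model. The main result is proved in Section~\ref{sec:best}.
Sections~\ref{sec:nash} and~\ref{sec:seq} treat Nash equilibria and the
sequential game, with some verifications placed in the Appendix.

\section{Related Work}\label{sec:related}

The model descends from the FlipIt game of van Dijk et al.~\cite{flipit}.
Laszka et al.~\cite{LJG} studied a single node with an observable defender, a
covert attacker and no budgets. Periodic defense, and attacking either at
once or not at all, already appear in their analysis. Multiple nodes and
budgets were added in~\cite{ZZSconf,ZZS}, which are the closest works to ours
and contain the only proofs of the budgeted theorems that we know. The
best-response and equilibrium theorems are theirs, as are the quantities
$\mu_i$, $\rho_i$ and $\om_i$ used below.

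Our tools are classical. The defender's step is a pointwise form of Jensen's
inequality, for the concavity already noted in~\cite{ZZS}. The attacker's
step moves a random variable to the endpoints of its range while keeping its
mean, as in the Edmundson--Madansky bound~\cite{Madansky}. What we add is the
choice of that variable, which lets one replacement handle delays, adaptivity,
unequal treatment of intervals and the budget together.

Korzhyk et al.~\cite{KCP} find equilibria of a static security game by a
continuous deformation, similar in spirit to our existence proof. In the
sequential game, searching over the attacker's threshold and then running a
dynamic program is the approach of~\cite{ZZS}. Rounding the objective while
storing the budget exactly goes back to Ibarra and Kim~\cite{IK}.
Weninger~\cite{Weninger} combines that technique with guesses of a multiplier
and of the optimal value, for knapsack interdiction.

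\section{Game Model}\label{sec:model}

We use the model and the payoff formulas of~\cite{ZZS}.

\subsection{Basic Model}
There are $N$ nodes, a horizon $T>0$, and budgets $B,M>0$. Node $i$ has value
$r_i\ge0$ per unit time, defense cost $C_i^D\ge0$ and attack cost
$C_i^A\ge0$. The defender chooses a \emph{schedule}, that is, for each node a
number $L_i$ of moves and intervals $X_{i,1},\dots,X_{i,L_i}\ge0$. In the
$k$-th interval the attacker waits for $W_{i,k}\in[0,\infty]$. If
$W_{i,k}<X_{i,k}$, it then launches an attack that needs time
$\alpha_{i,k}\ge0$ to succeed. In this interval, the time before compromise
and the time spent attacking are
\begin{align*}
Y_{i,k}&=\min(W_{i,k}+\alpha_{i,k},X_{i,k}),\\
S_{i,k}&=Y_{i,k}-\min(W_{i,k},X_{i,k}).
\end{align*}

Both players may randomize, and the attacker may adapt to the history of all
nodes. We use two features of the model.
\begin{itemize}
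\item[(H1)] For each $i$, all $\alpha_{i,k}$ have the law of one variable
$\alpha_i$, and $\alpha_{i,k}$ is independent of $W_{i,k}$.
\item[(H2)] Against a non-adaptive attack, the schedule is independent of the
family of waiting and attacking times.
\end{itemize}
Condition (H1) holds in~\cite{ZZS}, where attacking times are i.i.d.\ across
$k$ and are not seen before the launch. Condition (H2) expresses the
defender's lack of feedback.

\subsection{Defender's Problem}
The defender maximizes
\begin{equation}\label{eq:Ud}
U_d=-\frac1T\sum_i E\Big[r_i\Big(T-\sum_{k\le L_i}Y_{i,k}\Big)
+C_i^DL_i\Big],
\end{equation}
subject to $\sum_iL_i\le BT$ and $\sum_kX_{i,k}\le T$ for all $i$, almost
surely.

\subsection{Attacker's Problem}
The attacker maximizes
\begin{multline}\label{eq:Ua}
U_a=\frac1T\sum_i E\Big[r_i\Big(T-\sum_{k\le L_i}Y_{i,k}\Big)\\
-C_i^A\sum_{k\le L_i}\one\{W_{i,k}<X_{i,k}\}\Big],
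\end{multline}
subject to $\sum_iE\big[\sum_{k\le L_i}S_{i,k}\big]\le MT$.

\section{Best Responses}\label{sec:best}

The main result consists of Theorems~\ref{thm:def} and~\ref{thm:att}.

\begin{definition}
A defense is periodic if it is deterministic and $X_{i,k}=x_i$ does not
depend on $k$. An attack is i.i.d.\ if it is non-adaptive and the $W_{i,k}$
are independent, with laws that do not depend on $k$.
\end{definition}

\subsection{Defender's Best Response}

\begin{theorem}\label{thm:def}
Assume (H1) and (H2). Against any i.i.d.\ attack, some periodic defense is a
best response among all defense strategies.
\end{theorem}

\begin{proof}
Let $Z_i$ have the common law of the sums $W_{i,k}+\alpha_{i,k}$. Take any
feasible defense and condition on its schedule $(l_i,x_{i,k})$. By (H2), this
does not change that law. If $l_i\ge1$, then
\[
\sum_{k\le l_i}\min(Z_i,x_{i,k})\le\min(l_iZ_i,T)
=l_i\min\Big(Z_i,\frac{T}{l_i}\Big).
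\]
Taking expectations in this inequality and using~\eqref{eq:Ud}, we see that
the conditional payoff is at most that of the periodic defense with the same
counts $l_i$ and periods $T/l_i$ (and no move if $l_i=0$). There are finitely
many such defenses with $\sum_il_i\le BT$, and all are feasible. The best of
them is therefore a best response.
\end{proof}

\subsection{Attacker's Best Response}

For $p\in[0,1]^N$, the \emph{coin attack} $p$ sets $W_{i,k}=0$ with
probability $p_i$ and $W_{i,k}=\infty$ otherwise, using fresh independent
coins. It is an i.i.d.\ attack.

\begin{theorem}\label{thm:att}
Assume (H1). Against any periodic defense, some coin attack is a best
response among all attack strategies, adaptive or not.
\end{theorem}

\begin{proof}
Nodes with $L_ix_i=0$ contribute a constant, so we ignore them. Take any
feasible attack, and let
\[
\theta_{i,k}=\Big(1-\frac{W_{i,k}}{x_i}\Big)^{+},\qquad
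p_i=\frac1{L_i}\sum_{k\le L_i}E[\theta_{i,k}].
\]
Thus $\theta_{i,k}\in[0,1]$ is the fraction of the interval that remains at
the launch. We have $S_{i,k}=\min(\alpha_{i,k},\theta_{i,k}x_i)$ and
$Y_{i,k}=(1-\theta_{i,k})x_i+S_{i,k}$. Up to an additive constant, $TU_a$
therefore equals
\begin{equation}\label{eq:three}
\sum_{i,k}E\big[r_ix_i\theta_{i,k}-r_iS_{i,k}
-C_i^A\one\{\theta_{i,k}>0\}\big].
\end{equation}
Since $0\le\theta_{i,k}\le1$,
\begin{equation}\label{eq:key}
S_{i,k}\ge\theta_{i,k}\min(\alpha_{i,k},x_i),\quad
\one\{\theta_{i,k}>0\}\ge\theta_{i,k}.
\end{equation}
Taking expectations, using (H1), and summing over $k$ gives
\begin{align*}
\sum_kE[S_{i,k}]&\ge L_ip_i\,E[\min(\alpha_i,x_i)],\\
\sum_kP(\theta_{i,k}>0)&\ge L_ip_i.
\end{align*}
The right sides are the values of the left sides under the coin attack $p$.
Hence switching to that attack preserves the positive term
of~\eqref{eq:three} and increases neither subtracted term. It also does not
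increase the budget used, which is $\sum_{i,k}E[S_{i,k}]$.

It remains to choose a best feasible coin attack. One exists because payoff
and budget use are affine in $p\in[0,1]^N$, and $p=0$ is feasible.
\end{proof}

This completes the proof of the main result. The same comparison applies to
any deterministic schedule with positive intervals, if we use a separate
probability $p_{i,k}=E[\theta_{i,k}]$ for each interval. The second
inequality in~\eqref{eq:key} is strict for $0<\theta_{i,k}<1$. So if
$C_i^A>0$, \emph{every} best response attacks node $i$ either at once or not
at all, almost surely, as in \cite[Lemma IV.4]{ZZS}.

\subsection{Simplified Optimization Problems}\label{sec:simple}

For equilibrium analysis, \cite{ZZS} takes $\alpha_i$ deterministic and
$r_i,\alpha_i,C_i^A,C_i^D>0$, and describes a periodic defense by real
frequencies $m_i=1/x_i$. This gives the \emph{simplified game}. Put
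\[
J_i=C_i^Dm_i+p_ir_i(1-\alpha_im_i),\qquad A_i=\alpha_im_ip_i.
\]
Given $p$, the defender minimizes its \emph{cost} $J=\sum_iJ_i$ subject to
$0\le m_i\le1/\alpha_i$ and $\sum_im_i\le B$. Given $m$, the attacker
maximizes
\[
\sum_ip_i\big[r_i-m_i(r_i\alpha_i+C_i^A)\big]
\]
over $p\in[0,1]^N$, subject to its \emph{load} $A=\sum_iA_i$ being at most
$M$. Let $c_i=C_i^A/\alpha_i$, and for $\rho,\mu\ge0$ define
\[
\om_i(\rho)=\frac{r_i}{\alpha_i(r_i+c_i+\rho)},\qquad
\op_i(\mu)=\frac{C_i^D+\mu}{r_i\alpha_i}.
\]
Note that $0<\om_i<1/\alpha_i$ and $\op_i>0$. The attacker's return per unit
load at node $i$ is $\rho_i=r_i/(\alpha_im_i)-r_i-c_i$, with $\rho_i=\infty$
if $m_i=0$. Thus $\rho_i-\rho$ has the sign of $\om_i(\rho)-m_i$.

We use complementary slackness for linear programs~\cite{Schrijver} in the
following form. A feasible $z$ maximizes $v\cdot z$ over the part of a box
where $w\cdot z\le b$ if and only if, for some $y\ge0$ with
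$y(b-w\cdot z)=0$, it maximizes $(v-yw)\cdot z$ over the whole box. Here this
reads as follows.
\begin{itemize}
\item[(A)] A feasible $p$ is a best response to $m$ iff there is a
\emph{price} $\rho\ge0$ with $\rho(M-A)=0$ such that $m_i<\om_i(\rho)$
implies $p_i=1$, and $m_i>\om_i(\rho)$ implies $p_i=0$.
\item[(D)] A feasible $m$ is a best response to $p$ iff there is a price
$\mu\ge0$ with $\mu(B-\sum_im_i)=0$ such that $p_i<\op_i(\mu)$ implies
$m_i=0$, and $p_i>\op_i(\mu)$ implies $m_i=1/\alpha_i$.
\end{itemize}

\subsection{Markovian Strategies}

The proof of Theorem~\ref{thm:def} never uses independence across $k$. It
therefore covers non-adaptive attacks whose launch probabilities follow a
Markov chain in steady state, the setting of \cite[Theorem IV.3]{ZZS}.

Equal intervals do matter in Theorem~\ref{thm:att}, as observed in
\cite[Theorem IV.4]{ZZS}. Take one node with $r=\alpha=C^A=M=1$, and let the
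intervals alternate between $1$ and $3$. The budget is then no restriction. A
best response must have $W\ge1$ in the short intervals and $W=0$ in the long
ones, so it cannot be i.i.d.

\section{Nash Equilibria}\label{sec:nash}

A Nash equilibrium (NE) of the simplified game is a pair $(m,p)$ of mutual
best responses. Let $s_i=r_i\alpha_i-C_i^D$, so that $\op_i(\mu)-1$ has the
sign of $\mu-s_i$. Call $(\mu,t)\in[0,\infty)\times[0,1]^N$ \emph{consistent}
if $t_i=1$ whenever $\mu<s_i$, and $t_i=0$ whenever $\mu>s_i$.

\begin{theorem}\label{thm:char}
A pair $(m,p)$ is an NE of the simplified game iff it meets both budgets and
\begin{equation}\label{eq:NE}
m_i=t_i\om_i(\rho),\qquad p_i=\min(1,\op_i(\mu))\qquad\forall i,
\end{equation}
for a consistent $(\mu,t)$ and a $\rho\ge0$ that satisfy
$\mu(B-\sum_im_i)=\rho(M-A)=0$.
\end{theorem}

\begin{proof}
Take an NE, with prices from (A) and (D). If $m_i>\om_i$, then $p_i=0$ and
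hence $m_i=0$, which is absurd. So $m_i=t_i\om_i<1/\alpha_i$ with
$t_i\in[0,1]$, and (D) gives $p_i\le\op_i$. If $p_i<1$, then $t_i=1$ by (A),
and so $p_i=\op_i$ by (D). This proves~\eqref{eq:NE}. If $\mu<s_i$, then
$p_i<1$, so $t_i=1$. If $\mu>s_i$, then $p_i<\op_i$, so $t_i=0$.

Conversely, \eqref{eq:NE} gives $m_i\le\om_i$ and $p_i\le\op_i$. If
$m_i<\om_i$, then $\mu\ge s_i$, so $p_i=1$. If $p_i<\op_i$, then $\mu>s_i$,
so $m_i=0$. Thus (A) and (D) hold.
\end{proof}

To recover the classification in \cite[Theorem V.1]{ZZS}, put
$\mu_i=p_ir_i\alpha_i-C_i^D$, $\mu^*=\max_i\mu_i$ and $\rho^*=\min_i\rho_i$.
Let $F=\{i:\mu_i=\mu^*\}$ and $D=\{i\in F:\rho_i=\rho^*\}$.

\begin{corollary}\label{cor:six}
Suppose, as in~\cite{ZZS}, that all $s_i\ge0$. A pair $(m,p)$ meeting both
budgets is an NE of the simplified game iff the following hold:
\begin{itemize}
\item[(a)] $m_i\le\om_i(0)$ for all $i$; $m_i=0$ outside $F$; $p_i=1$ and
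$\rho_i>\rho^*$ outside $D$; and $\mu_i\ge0$ on $D$.
\item[(b)] Either $\sum_im_i=B$; or $\sum_im_i<B$, $\mu^*=0$ and $F$ contains
all nodes.
\item[(c)] Either $\rho^*=0$; or $\rho^*>0$ and $A=M$; or $\rho^*>0$ and all
$p_i=1$.
\end{itemize}
\end{corollary}

The six types are the $2\times3$ alternatives in (b) and (c). The proof is in
Appendix~\ref{app:six}.

\begin{theorem}\label{thm:exist}
The simplified game always has an NE, and it may have NEs with different
costs to the defender.
\end{theorem}

\begin{proof}
Start with $\mu=0$ and $t_i=\one\{s_i\ge0\}$. Raise $\mu$ continuously,
pausing at each $s_i\ge0$ to lower $t_i$ from $1$ to $0$. This is a
continuous path of consistent pairs that ends with $t=0$.

At each point of the path, the load of~\eqref{eq:NE} is
\[
A=\sum_i\frac{t_ip_ir_i}{r_i+c_i+\rho}.
\]
As a function of $\rho$, it is identically zero or strictly decreases to
zero. Choose the least $\rho\ge0$ with $A\le M$, so that $\rho(M-A)=0$. This
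choice is continuous along the path. Indeed, $A<M$ at every larger price and
$A>M$ at every smaller nonnegative price, and each such strict inequality
persists at nearby points.

Hence $\sum_im_i$ varies continuously and ends at $0$. If it starts at most
$B$, take the starting point, where $\mu=0$. Otherwise take a point where it
equals $B$. In both cases Theorem~\ref{thm:char} gives an NE.

For the second claim, let $N=1$, $r=\alpha=C^A=M=1$ and $C^D=B=1/2$. Taking
$\rho=0$, $t=1$ and $\mu\in[0,1/2]$ gives the NEs $m=1/2$, $p\in[1/2,1]$,
whose costs are $1/4+p/2$.
\end{proof}

\section{Sequential Game}\label{sec:seq}

Now the defender in the simplified game commits to $m$ first. Call $(m,p)$ an
\emph{outcome} if $m$ is feasible and $p$ is a best response to it. Let $J^*$
be the infimum of $J$ over outcomes. Thus the attacker breaks ties in the
defender's favor, as it implicitly does in~\cite{ZZS}. The outcome with $m=0$
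costs $R=\sum_ir_i$, so only outcomes with $J\le R$ matter.

Write $\kappa=c_{\max}/c_{\min}$. Set $\lambda(0)=0$, and
$\lambda(\rho)=\rho+c_{\max}$ for $\rho>0$. We replace the requirement that
$p$ be a best response by a penalty on unused attack budget.

\begin{definition}
A $\rho$-plan is a pair $(m,p)$ in which every $(m_i,p_i)$ lies on the curve
\[
\Gamma_i(\rho)=\big([0,\om_i(\rho)]\times\{1\}\big)\cup
\big(\{\om_i(\rho)\}\times[0,1]\big).
\]
Its score is $\Phi_\rho=J+\lambda(\rho)(M-A)^+$.
\end{definition}

On $\Gamma_i(\rho)$ we have $r_i(1-\alpha_im_i)\ge(\rho+c_i)\alpha_im_i$, with
equality when $m_i=\om_i(\rho)$. Every $\rho$-plan therefore satisfies
\begin{equation}\label{eq:load}
J\ge(\rho+c_{\min})A\ge\lambda(\rho)A/\kappa.
\end{equation}

\begin{lemma}\label{lem:repair}
From a $\rho$-plan $(m,p)$ one can compute, in $O(N\log N)$ operations, a
best response $q$ to $m$ with $J(m,q)\le\Phi_\rho(m,p)$.
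\end{lemma}

\begin{proof}
All $\rho_i\ge\rho$, and $p_i=1$ wherever $\rho_i>\rho$. If $A>M$, lower the
$p_i$ toward zero one at a time, in nondecreasing order of $\rho_i$, until
$A=M$. This does not raise $J$, and (A) holds with the return of the last
node changed as the price. If $A\le M$ and $\rho=0$, keep $p$. If $A\le M$
and $\rho>0$, raise the $p_i$ until $A=M$ or all $p_i=1$. Then (A) holds with
price $\rho$ or $0$, respectively. Each unit of load added at node $i$ costs
the defender $\rho+c_i\le\lambda(\rho)$.
\end{proof}

Fix $\delta\in(0,1]$. Let $G$ consist of the prices
$c_{\min}((1+\delta)^j-1)$, $j=0,1,\dots$, up to the first that is at least
$R/M$. Put
\[
K_0=\min\big\{c_{\min}M,\ C_1^A\om_1(0),\ C_1^D\om_1(0)\big\}.
\]

\begin{lemma}\label{lem:grid}
Let $(m,p)$ be an outcome of cost $J\le R$. Then $J\ge K_0$, and for some
$\rho'\in G$ there is a $\rho'$-plan $(m',p)$ with $m'\le m$, cost at most
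$(1+\delta)J$, and score at most $(1+(\kappa+1)\delta)J$.
\end{lemma}

The proof, in Appendix~\ref{app:grid}, rounds the price upward. It remains to
choose one point on each curve so as to minimize the score within the budget
$B$. Algorithm~\ref{alg} does this approximately. It guesses the scale $K$ of
the optimum and uses a table indexed by
\[
Q=\mathbb{Z}^2\cap\big([0,2N/\delta]\times[0,2\kappa N/\delta]\big).
\]

\begin{algorithm}[!t]
\caption{Commitment for the Defender}\label{alg}
\begin{algorithmic}[1]
\For{$\rho\in G$ and $K\in\{R,R/2,\dots\}$ with $K\ge K_0$}
\State Put $\eta=\delta K/N$ and $g_i=(J_i,\lambda(\rho)A_i)/\eta$.
\State For each $i$ and $u\in Q$, let $w_i(u)$ be the least $m_i$ among
points of $\Gamma_i(\rho)$ with $g_i\in u+[0,1]^2$, or $\infty$ if there is
none. Store a minimizing point.
\State Put $V_0(0)=0$, with all other entries initially $\infty$. For
$i=1,\dots,N$ and $v\in Q$, compute
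\[
V_i(v)=\min_{u\in Q:\,u\le v}\{V_{i-1}(v-u)+w_i(u)\}.
\]
\State For each $v$ with $V_N(v)\le B$, record a plan of stored points that
attains $V_N(v)$.
\EndFor
\State Apply Lemma~\ref{lem:repair} to a recorded plan of least score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:seq}
In the simplified game with ties broken for the defender, and for
$0<\delta\le1$, Algorithm~\ref{alg} returns an outcome of cost at most
$(1+(\kappa+5)\delta)J^*$. It uses $O(\kappa^2N^4\delta^{-4}\Lambda^2)$
arithmetic operations and comparisons, where $\Lambda=\log(2+R/K_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:seq}. For comparison,
\cite[Theorem VI.1]{ZZS} states the ratio $1+(\rho_{step}+\delta)O(N)$ for
two step sizes, with a hidden constant that also involves $\kappa$. The
complexity stated there is $O(N^5BM)$ for steps of order $1/N$. For fixed
accuracy and fixed $M$, and node parameters in a fixed compact subset of
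$(0,\infty)$, our bound is $O(N^4\log^2N)$.

\section{Conclusion}

The best-response theorems of Zhang, Zheng and Shroff each follow from one
averaging step. The defender loses nothing by equalizing its intervals, and
the attacker loses nothing by exchanging its delays for a single coin per
node. In the simplified game, the prices of the budgets then give short
treatments of Nash equilibria and of nearly optimal commitment.

\appendices

\section{Proof of Corollary~\ref{cor:six}}\label{app:six}

Take an NE in the form~\eqref{eq:NE}. Then $\mu_i=\min(s_i,\mu)\ge0$ and
$\rho_i\ge\rho\ge0$, so $m_i\le\om_i(0)$. We have $\mu\le\max_is_i$, since
otherwise $\mu>0$ and $m=0$, contrary to $\mu(B-\sum_im_i)=0$. Hence
$\mu^*=\mu$ and $F=\{i:s_i\ge\mu\}$, which gives (b).

If $i\notin F$, then $m_i=0$ and $\mu>0$. The latter forces $m\ne0$, so
$\rho^*<\infty=\rho_i$. On $F\setminus D$ we have $\rho_i>\rho^*$ by
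definition. If some $p_i<1$, then $\mu<s_i$ and $t_i=1$, so
$\rho_i=\rho=\rho^*$ and $i\in D$. This completes (a). It also gives (c),
because either all $p_i=1$ or $\rho^*(M-A)=0$.

Conversely, assume (a)--(c). By (a), $\rho^*\ge0$ and this minimum is
attained in $D$, so $\mu^*\ge0$. No node has $p_i>\op_i(\mu^*)$, and nodes
with $p_i<\op_i(\mu^*)$ lie outside $F$ and have $m_i=0$. Together with (b),
this verifies (D) at price $\mu^*$. If all $p_i=1$, then (A) holds at price
$0$. Otherwise (c) shows that $\rho^*$ is finite and $\rho^*(M-A)=0$. No node
has $\rho_i<\rho^*$, and nodes with $\rho_i>\rho^*$ have $p_i=1$. So (A)
holds at price $\rho^*$. \qed

\section{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

Let $\rho$ be a price given by (A). Wherever $m_i>\om_i(\rho)$ we have
$p_i=0$, so lowering $m_i$ to $\om_i(\rho)$ reduces the cost and preserves
(A). We may therefore assume that $(m,p)$ is a $\rho$-plan.

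If $\rho=0$, this plan will do, since its score is $J$. Moreover, either
$m_1=\om_1(0)$ and $J_1\ge C_1^D\om_1(0)$, or $p_1=1$ and
$J_1\ge r_1(1-\alpha_1\om_1(0))=C_1^A\om_1(0)$. Hence $J\ge K_0$.

If $\rho>0$, then $A=M$, and~\eqref{eq:load} gives $J\ge K_0$ and
$\rho\le R/M$. Let $\rho'$ be the least price in $G$ with $\rho'\ge\rho$.
Then $\rho'+c\le(1+\delta)(\rho+c)$ for every $c\ge c_{\min}$. By the formula
for $\om_i$,
\begin{align*}
\om_i(\rho)/(1+\delta)&\le\om_i(\rho')\le\om_i(\rho),\\
1-\alpha_i\om_i(\rho')&\le(1+\delta)\big(1-\alpha_i\om_i(\rho)\big).
\end{align*}
So $m_i'=\min(m_i,\om_i(\rho'))$ defines a $\rho'$-plan $(m',p)$ with cost at
most $(1+\delta)J$ and load at least $M/(1+\delta)$. By~\eqref{eq:load}, its
penalty is at most
\[
\lambda(\rho')\frac{\delta M}{1+\delta}\le\delta\lambda(\rho)M
\le\delta\kappa J.
\]
Adding the cost gives the bound on the score. \qed

\section{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

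Take any outcome of cost $J\le R$ and the $\rho'$-plan $(m',p)$ of
Lemma~\ref{lem:grid}. Since $K_0\le J\le R$, some iteration has $\rho=\rho'$
and $J\le K<2J$. In that iteration, let $u_i$ be the coordinatewise floor of
$g_i(m_i',p_i)$, and let $v=\sum_iu_i$. The plan costs at most $2K$, so
by~\eqref{eq:load} all $u_i$ and all their partial sums lie in $Q$. Therefore
$V_N(v)\le\sum_im_i'\le B$, and a plan is recorded for $v$.

For both the recorded plan and $(m',p)$, the sum $\sum_ig_i$ lies in
$v+[0,N]^2$. Their costs thus differ by at most $N\eta=\delta K$, and so do
their values of $\lambda(\rho')A$. Their scores differ by at most
$2\delta K\le4\delta J$. By Lemmas~\ref{lem:grid} and~\ref{lem:repair}, the
algorithm returns an outcome of cost at most $(1+(\kappa+5)\delta)J$. Taking
the infimum over outcomes proves the ratio.

There are $O(\Lambda/\delta)$ prices and $O(\Lambda)$ values of $K$, and
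$|Q|=O(\kappa N^2/\delta^2)$. The map $g_i$ is affine on each of the two
segments of $\Gamma_i(\rho)$. So each $w_i(u)$ takes $O(1)$ operations, and
for each $i$ only $O(\kappa N/\delta)$ of these values are finite. With the
recursion restricted to the finite values, one iteration takes
$O(N|Q|\cdot\kappa N/\delta)=O(\kappa^2N^4/\delta^3)$ operations. Multiplying
by the number of iterations gives the stated bound. \qed

\end{document}
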